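# A correction and a short proof of an existence theorem for generalized vector quasi-equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We revisit the main existence theorem of Lin, Ansari and Huang (2007) for generalized vector quasi-equilibrium problems. A planar example shows that it is false as printed. We prove it under the additional condition $F(t,x,x)\subseteq -C(x)$, with hemicontinuity taken at the endpoint used in the original proof. The proof is short, uses no nets, and cites only Brouwer's theorem. For compact-valued $F$, the additional condition can be relaxed to a bound of order $o(\alpha)$ along segments, but not to one of order $O(\alpha)$. With the same reading of hemicontinuity, the other two existence theorems of that paper follow without additional hypotheses.

**Keywords** Generalized vector quasi-equilibrium problems · Pseudomonotone maps · Hemicontinuity · Moving cones · Brouwer's theorem

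**Mathematics Subject Classification** 49J40 · 90C33

## 1 Introduction and formulations

Vector equilibrium problems combine the vector variational inequalities of Giannessi (1980) with the equilibrium problem of Blum and Oettli (1994). Fu and Wan (2002) studied a version with multivalued data and a moving cone. Lin et al. (2007) allowed the feasible set to depend on the unknown as well, and stated three existence theorems. Their proofs rely on a maximal element theorem of Lin et al. (2003) and a semicontinuity theorem of Lin and Yu (2001). Problems of this kind were later placed in the general framework of variational relations, see Luc (2008).

The purpose of this paper is to simplify the proof of the main result of Lin et al. (2007), their Theorem 3.1. **That theorem cannot be proved at its printed strength, because it is false** (Example 3.1). The last step of its proof uses the inclusion
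$$-\operatorname{int}C(\bar x)+C(\bar x)-C(\bar x)\subseteq-\operatorname{int}C(\bar x),$$
whose left side is the whole space. We know of no earlier correction.

We show that the printed hypotheses do give a solution of the associated Minty problem. This point solves the original problem if, in addition, $F(t,x,x)\subseteq -C(x)$ and hemicontinuity is understood as in Definition 2.1. The main simplification is that the continuity assumption on the cones forces them to be locally nested. This reduces the longest step of the original proof to a few lines, and removes the need for $F$ to have compact values. The fixed point step is proved directly from Brouwer's theorem.

The following notation and assumptions are in force throughout.

Let $\mathcal X,\mathcal Y,\mathcal Z$ be real topological vector spaces, $X\subseteq\mathcal X$ a nonempty convex set and $D\subseteq\mathcal Y$ a nonempty set. The maps $S:X\to2^X$, $T:X\to2^D$ and $F:D\times X\times X\to2^{\mathcal Z}$ have nonempty values. We write $F(A,x,y)=\bigcup_{t\in A}F(t,x,y)$. As in all three theorems of Lin et al. (2007), we assume that

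- each $S(x)$ is convex, and each $S^{-1}(y)=\{x\in X:y\in S(x)\}$ is open in $X$;
- the set $\mathscr F=\{x\in X:x\in S(x)\}$ is closed in $X$;
- each $C(x)$, $x\in X$, is a closed convex cone in $\mathcal Z$, different from $\mathcal Z$.

Put $N(x)=-\operatorname{int}C(x)$ and $W(x)=\mathcal Z\setminus N(x)$. The three problems ask for a point $\bar x\in S(\bar x)$ such that, for all $y\in S(\bar x)$,

$$\text{(GVQEP)(I)}\qquad F(T(\bar x),\bar x,y)\not\subseteq N(\bar x),$$

$$\text{(GVQEP)(II)}\qquad F(T(\bar x),\bar x,y)\subseteq W(\bar x),$$

$$\text{(GVQEP)(III)}\qquad F(T(\bar x),\bar x,y)\subseteq C(\bar x).$$

Whenever $N$ or $W$ occurs, the cones are assumed to have nonempty interior. Then $N(x)$ is open and convex, and
$$\lambda N(x)=N(x)\ \ (\lambda>0),\qquad N(x)-C(x)\subseteq N(x),\qquad N(x)\cap C(x)=\emptyset. \tag{1}$$
The last relation holds because otherwise $0\in N(x)$, which would give $C(x)=\mathcal Z$.

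## 2 Preliminaries

A multivalued map $G$ is *upper semicontinuous* at $a$ if every open set containing $G(a)$ contains $G(a')$ for all $a'$ near $a$. It is *lower semicontinuous* at $a$ if every open set meeting $G(a)$ meets $G(a')$ for all $a'$ near $a$.

**Definition 2.1** *For $x,y\in X$ and $\alpha\in[0,1]$, let $x_\alpha=x+\alpha(y-x)$. We call $F$* u-hemicontinuous *(respectively,* ℓ-hemicontinuous*) with respect to $T$ if, for all $x,y\in X$, the map $\alpha\mapsto F(T(x_\alpha),x,y)$ is upper (respectively, lower) semicontinuous at $0$.*

*Remark 2.1* This is the property used in the proofs of Lin et al. (2007). Their printed definition has $x_\alpha=y+\alpha(x-y)$, which we regard as a misprint. Example 3.1 refutes their main theorem under either reading. Example 3.2 shows that the printed reading would make their second theorem false too.

Apart from elementary topology, we use only the following result without proof.

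**Theorem 2.1** (Brouwer 1912) *Every continuous map of a finite-dimensional simplex into itself has a fixed point.*

**Lemma 2.1** *If $W$ is upper semicontinuous at $x$, then $N(x)\subseteq N(x')$ for all $x'$ near $x$.*

*Proof* Fix $v\in N(x)$. The closed set $v-C(x)$ misses $W(x)$, so it misses $W(x')$ for all $x'$ in some neighbourhood $V$ of $x$. Let $x'\in V$ and $u\in N(x)$. For large $k$ we have $u-v/k\in N(x)\subseteq-C(x)$. Hence $ku\in v-C(x)\subseteq N(x')$, and so $u\in N(x')$. □

**Lemma 2.2** *Let $P:X\to2^X$ satisfy the following conditions:*

(a) *$P^{-1}(y)$ is open in $X$ for every $y\in X$;*

(b) *$x\notin\operatorname{co}P(x)$ for every $x\in X$;*

(c) *for some compact $K\subseteq X$ and some compact convex $M\subseteq X$, we have $M\cap S(x)\cap P(x)\ne\emptyset$ whenever $x\in X\setminus K$.*

*Then there is $\bar x\in S(\bar x)$ with $S(\bar x)\cap P(\bar x)=\emptyset$.*

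*Proof* We may take $M$ nonempty. If the conclusion fails, the open sets
$$U_y=S^{-1}(y)\cap\big(P^{-1}(y)\cup(X\setminus\mathscr F)\big),\qquad y\in X,$$
cover $X$. Choose a finite $B\subseteq X$ such that the sets $U_y$, $y\in B$, cover $K$. The set $L=\operatorname{co}(M\cup B)$ is compact, being a continuous image of the product of $M$ and a simplex. By (c), the sets $U_y$, $y\in M\cup B$, cover $X$. Hence $L\subseteq U_{y_1}\cup\dots\cup U_{y_n}$ for some $y_1,\dots,y_n\in L$.

For $\lambda$ in the standard simplex $\Delta\subseteq\mathbb R^n$, put $p(\lambda)=\sum_i\lambda_iy_i\in L$. Let $d_i(\lambda)$ be the distance from $\lambda$ to the closed set $\Delta\setminus p^{-1}(U_{y_i})$, with $d_i=1$ if this set is empty. Then $d_i(\lambda)>0$ exactly when $p(\lambda)\in U_{y_i}$. So $(d_1,\dots,d_n)/\sum_jd_j$ maps $\Delta$ continuously into itself, and it has a fixed point $\lambda$.

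The point $x=p(\lambda)$ is thus a convex combination of those $y_i$ for which $x\in U_{y_i}$. These $y_i$ lie in the convex set $S(x)$, so $x\in\mathscr F$. By the definition of $U_{y_i}$ they then lie in $P(x)$, contrary to (b). □

The last lemma is needed only for problems (II) and (III).

**Lemma 2.3** *Let $E:X\to2^{\mathcal Z}$ be upper semicontinuous with closed values, and let each map $F(t,\cdot,y)$ be lower semicontinuous. Then $\{x\in X:F(T(y),x,y)\not\subseteq E(x)\}$ is open in $X$ for every $y\in X$.*

*Proof* Let $t\in T(y)$ and $v\in F(t,x,y)\setminus E(x)$. Since $\mathcal Z$ is a topological vector space, $v$ has a closed neighbourhood $B$ missing $E(x)$. For $x'$ near $x$, the set $E(x')$ misses $B$, while $F(t,x',y)$ meets $B$. □

*Remark 2.2* (a) Upper semicontinuity is known to be very restrictive for cone-valued maps, see Eichfelder (2012). Patriche (2016, proof of Theorem 3) uses a local inclusion like that of Lemma 2.1 for the map $x\mapsto\mathcal Z\setminus(-C(x))$. There it is immediate, because the values are open. The scaling argument above gives it for the closed-valued map $W$.

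(b) The statement of Lemma 2.2 is not new. It is an equilibrium theorem of the type in Yannelis and Prabhakar (1983), and it is implicit, with the same sets $U_y$, in Lin et al. (2007). Our proof uses the partition of unity idea of Browder (1968), with a coercivity condition in the manner of Fan (1984).

## 3 Existence results and counterexamples for (GVQEP)

We use the following notions from Lin et al. (2007).

**Definition 3.1** *Fix $x\in X$. A map $G:X\to2^{\mathcal Z}$ has one of the properties below if the stated relation holds for all $y_1,y_2\in X$ and $\lambda\in[0,1]$, where $y=\lambda y_1+(1-\lambda)y_2$:*

(i) $C_x$-convex: *$G(y)\subseteq\lambda G(y_1)+(1-\lambda)G(y_2)-C(x)$;*

(ii) $C_x$-quasiconvex: *$G(y_i)\subseteq G(y)+C(x)$ for $i=1$ or $i=2$;*

(iii) concave: *$\lambda G(y_1)+(1-\lambda)G(y_2)\subseteq G(y)$.*

**Definition 3.2** *The map $F$ is* $C_x$-pseudomonotone with respect to $T$ *of the indicated type if the corresponding implication holds for all $x,y\in X$:*

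- type I: *if $F(T(y),x,y)\subseteq N(x)$, then $F(T(x),x,y)\subseteq N(x)$;*
- type II: *if $F(t,x,y)\subseteq W(x)$ for some $t\in T(x)$, then $F(T(y),x,y)\subseteq W(x)$;*
- type III: *if $F(t,x,y)\subseteq C(x)$ for some $t\in T(x)$, then $F(T(y),x,y)\subseteq C(x)$.*

Type I is written here in contrapositive form. From now on we omit the words "with respect to $T$".

We begin with the corrected main theorem.

**Theorem 3.1** *Let $T$ have compact values, let $W$ be upper semicontinuous, and let $F$ be type-I $C_x$-pseudomonotone. Assume that*

(i) *$F(t,x,x)\subseteq C(x)$ for all $(t,x)\in D\times X$;*

(ii) *each map $F(t,x,\cdot)$ is $C_x$-convex;*

(iii) *each map $F(\cdot,\cdot,y)$ is upper semicontinuous on $D\times X$;*

(iv) *for some compact $K\subseteq X$ and some compact convex $M\subseteq X$, every $x\in X\setminus K$ admits $y\in M\cap S(x)$ with $F(T(y),x,y)\subseteq N(x)$.*

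*Then there is $\bar x\in S(\bar x)$ solving the Minty problem*
$$F(T(y),\bar x,y)\not\subseteq N(\bar x)\quad\text{for all }y\in S(\bar x). \tag{2}$$
*This point solves (GVQEP)(I) if, in addition, $F$ is u-hemicontinuous and*

(v) *$F(t,x,x)\subseteq-C(x)$ for all $(t,x)\in D\times X$.*

*Proof* Put
$$P(x)=\{y\in X:F(T(y),x,y)\subseteq N(x)\},\qquad Q(x)=\{y\in X:F(T(x),x,y)\subseteq N(x)\}.$$
We check the conditions of Lemma 2.2 for $P$.

Let $y\in P(x)$. By (iii), the set
$$\{(t,x')\in D\times X:F(t,x',y)\subseteq N(x)\} \tag{3}$$
is open. It contains $T(y)\times\{x\}$ and $T(y)$ is compact, so it contains $T(y)\times V$ for a neighbourhood $V$ of $x$. With Lemma 2.1, this gives $F(T(y),x',y)\subseteq N(x)\subseteq N(x')$ for all $x'$ near $x$. Thus (a) holds.

Pseudomonotonicity says that $P(x)\subseteq Q(x)$. In view of (1), the set $Q(x)$ is convex by (ii) and omits $x$ by (i). Thus (b) holds. Condition (c) is (iv), so Lemma 2.2 gives (2).

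Now assume u-hemicontinuity and (v), and suppose that $F(T(\bar x),\bar x,y)\subseteq N(\bar x)$ for some $y\in S(\bar x)$. For small $\alpha\in(0,1)$, the point $z=\bar x+\alpha(y-\bar x)\in S(\bar x)$ satisfies $F(T(z),\bar x,y)\subseteq N(\bar x)$. By (ii), (v) and (1), for every $t\in T(z)$,
$$F(t,\bar x,z)\subseteq\alpha F(t,\bar x,y)+(1-\alpha)F(t,\bar x,\bar x)-C(\bar x)\subseteq N(\bar x)-C(\bar x)\subseteq N(\bar x).$$
This contradicts (2) at $z$. □

*Remark 3.1* (a) Theorem 3.1 of Lin et al. (2007) has all the hypotheses above except (v), and also requires $F$ to have compact values. For pointed cones, (i) and (v) together say that $F(t,x,x)=\{0\}$. Both conditions hold in their application to variational inequalities, where $F(t,x,y)=\{\langle t,y-x\rangle+g(x,y)\}$ and $g(x,x)=0$.

(b) The maps $P$ and $Q$ are those of Lin et al. (2007), and the step along a segment goes back to Minty (1962). The main saving is in the openness of $P^{-1}(y)$. The original argument needs the semicontinuity theorem of Lin and Yu (2001), compactness of images, extraction of a subnet and two closed graph arguments. Lemma 2.1 and the open set (3) replace all of these.

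(c) Some result as strong as Brouwer's theorem is unavoidable. Let $h$ be a continuous self-map of a simplex $X$. Take $T$ constant and single-valued, $S(x)=K=M=X$, $C(x)=[0,\infty)$ and $F(t,x,y)=\{\langle x-h(x),y-x\rangle\}$. Theorem 3.1 gives a solution $\bar x$, and the choice $y=h(\bar x)$ shows that $h(\bar x)=\bar x$.

The next example shows that (v) cannot be omitted.

**Example 3.1** Let $\mathcal Z=\mathbb R$ and $C(x)=[0,\infty)$. Consider the compact convex set
$$X=\{(a,b)\in\mathbb R^2:a^2\le b\le a\}\subseteq[0,1]^2,$$
and put $S(x)=K=M=X$ and $D=X\times X$. Define $r:X\to[0,1]$ and $h:X\to X$ by
$$r(0,0)=0,\qquad r(a,b)=a^2/b\ \text{ otherwise},\qquad h=\big(1-r,(1-r)^2\big).$$

The function $r$ is a familiar example from calculus of a discontinuous function that is continuous on every segment. Indeed, it is continuous away from the origin, a segment in $X$ containing the origin has it as an endpoint, and $r(\alpha x)=\alpha r(x)$. Hence $h$ is continuous on every segment in $X$.

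The map $h$ has no fixed point. Its values lie on the arc $b=a^2$, and it sends the origin to $(1,1)$ and the rest of this arc to the origin.

With the Euclidean inner product and norm, define
$$T(x)=\{(x,h(x))\},\qquad F\big((p,q),x,y\big)=\{\langle x-q,y-x\rangle+2\|p-x\|\}.$$
We identify singletons with their elements. The map $F$ is continuous, compact-valued, affine in $y$, and nonnegative when $y=x$. So (i)–(iii) hold. Condition (iv) is vacuous, $T$ has compact values, and $S$ and $W$ are constant.

The function $z\mapsto F(T(z),x,y)$ is continuous on the whole segment $[x,y]$. So $F$ is u-hemicontinuous under both readings in Remark 2.1. Since $\operatorname{diam}X<2$, we have
$$F(T(y),x,y)=\langle x-h(y),y-x\rangle+2\|y-x\|\ge0\quad\text{for all }x,y\in X.$$
Hence $F$ is type-I $C_x$-pseudomonotone.

Every hypothesis of Theorem 3.1 of Lin et al. (2007) is therefore satisfied. However,
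$$F(T(x),x,h(x))=-\|x-h(x)\|^2<0\quad\text{for every }x\in X,$$
so (GVQEP)(I) has no solution.

Although (v) cannot be dropped, it can be weakened, or exchanged for a continuity assumption on $T$.

**Proposition 3.1** *Under the hypotheses of the first assertion of Theorem 3.1, (GVQEP)(I) has a solution in each of the following cases:*

(a) *$T$ is upper semicontinuous;*

(b) *$F$ is u-hemicontinuous with compact values, and for all $x,y\in X$ and $e\in\operatorname{int}C(x)$ there are arbitrarily small $\alpha>0$ such that*
$$F(T(x_\alpha),x,x)\subseteq\alpha e-C(x). \tag{4}$$

*Proof* (a) Let $y\in Q(x)$. Since $T(x)$ is compact, the open set (3) contains $O\times V$, where $O\supseteq T(x)$ is open in $D$ and $V$ is a neighbourhood of $x$. For $x'$ near $x$ we have $T(x')\subseteq O$ and $N(x)\subseteq N(x')$, so $y\in Q(x')$. Thus $Q^{-1}(y)$ is open. We saw that $Q(x)$ is convex, omits $x$ and contains $P(x)$. Hence Lemma 2.2 applies to $Q$ and gives a solution.

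(b) Let $\bar x\in S(\bar x)$ satisfy (2), and write $N=N(\bar x)$ and $C=C(\bar x)$. Suppose that $A=F(T(\bar x),\bar x,y)\subseteq N$ for some $y\in S(\bar x)$. The set $A$ is compact, as the image of a compact set under an upper semicontinuous map with compact values. For fixed $e_0\in\operatorname{int}C$, the open sets $N-e_0/k$, $k=1,2,\dots$, increase to $N$. So $A\subseteq N-e$ for some $e\in\operatorname{int}C$.

By hypothesis, there is $\alpha\in(0,1)$ such that $z=\bar x+\alpha(y-\bar x)\in S(\bar x)$ satisfies both $F(T(z),\bar x,y)\subseteq N-e$ and $F(T(z),\bar x,\bar x)\subseteq\alpha e-C$. By (ii) and (1),
$$F(T(z),\bar x,z)\subseteq\alpha(N-e)+(1-\alpha)(\alpha e-C)-C\subseteq N-\alpha^2e-C\subseteq N.$$
This contradicts (2). □

*Remark 3.2* The order in (4) is sharp. In Example 3.1 we have $F(T(x_\alpha),x,x)=2\alpha\|y-x\|$, and $F$ may be multiplied by any positive constant. So it is not enough to require (4) for one fixed $e$, however small.

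We turn to (GVQEP)(II), where no additional diagonal condition is needed.

**Theorem 3.2** *Let $W$ be upper semicontinuous, and let $F$ be ℓ-hemicontinuous and type-II $C_x$-pseudomonotone. Assume that*

(i) *$0\in F(t,x,x)\subseteq C(x)$ for all $(t,x)\in D\times X$;*

(ii) *each map $F(t,x,\cdot)$ is concave;*

(iii) *each map $F(t,\cdot,y)$ is lower semicontinuous;*

(iv) *for some compact $K\subseteq X$ and some compact convex $M\subseteq X$, every $x\in X\setminus K$ admits $y\in M\cap S(x)$ with $F(T(y),x,y)\not\subseteq W(x)$.*

*Then (GVQEP)(II) is solvable.*

*Proof* Let $P(x)=\{y\in X:F(T(y),x,y)\not\subseteq W(x)\}$. Each $P^{-1}(y)$ is open by Lemma 2.3. Given $x$, fix $t\in T(x)$. By pseudomonotonicity, $P(x)$ lies in $\{y:F(t,x,y)\cap N(x)\ne\emptyset\}$. This set is convex by (ii) and omits $x$ by (i). With (iv), Lemma 2.2 gives $\bar x\in S(\bar x)$ such that $S(\bar x)\cap P(\bar x)=\emptyset$.

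Suppose that $F(T(\bar x),\bar x,y)$ meets $N(\bar x)$ for some $y\in S(\bar x)$. By ℓ-hemicontinuity, for small $\alpha\in(0,1)$ and $z=\bar x+\alpha(y-\bar x)$ there are $t\in T(z)$ and $v\in F(t,\bar x,y)\cap N(\bar x)$. By (i) and (ii),
$$\alpha v=\alpha v+(1-\alpha)0\in F(t,\bar x,z)\cap N(\bar x).$$
Hence $z\in S(\bar x)\cap P(\bar x)$, a contradiction. □

The next example explains the choice of endpoint in Definition 2.1.

**Example 3.2** Let $X=S(x)=K=M=[0,1]$, $C(x)=[0,\infty)$ and $D=\{-1\}\cup(0,1]$. Put $T(0)=\{-1\}$ and $T(x)=\{x\}$ for $x>0$. Define $F(t,x,y)=c(t,x)(y-x)$, where
$$c(-1,x)=-1,\qquad c(t,x)=\frac{2t-x}{t+x}\quad(t>0).$$
Then $F$ is continuous, affine in $y$, and zero when $y=x$.

The value $F(T(x),x,y)$ equals $(y-x)/2$ if $x>0$, and $-y$ if $x=0$. So problems (I) and (II) have no solution. This value is nonnegative only if $y=x$ or $0<x<y$, and in those cases $F(T(y),x,y)\ge0$. Thus $F$ is pseudomonotone of types I and II.

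Finally, $z\mapsto F(T(z),x,y)$ is continuous at $z=y$. This is clear if $y>0$ or $y=x$. If $y=0<x$, it follows from $c(z,x)\to-1$ as $z\downarrow0$. With the printed endpoint, therefore, both Theorem 3.2 and the second assertion of Theorem 3.1 would fail.

Our last result concerns (GVQEP)(III).

**Theorem 3.3** *Let $C$ be upper semicontinuous and let $F$ be type-III $C_x$-pseudomonotone. Assume that*

(i) *$F(t,x,x)\subseteq C(x)$ for all $(t,x)\in D\times X$;*

(ii) *each map $F(t,x,\cdot)$ is $C_x$-quasiconvex;*

(iii) *each map $F(t,\cdot,y)$ is lower semicontinuous;*

(iv) *if $x\ne y$ and $F(T(z),x,z)\subseteq C(x)$ for all $z\in(x,y]$, then $F(T(x),x,y)\subseteq C(x)$;*

(v) *for some compact $K\subseteq X$ and some compact convex $M\subseteq X$, every $x\in X\setminus K$ admits $y\in M\cap S(x)$ with $F(T(y),x,y)\not\subseteq C(x)$.*

*Then (GVQEP)(III) is solvable.*

*Proof* Let $P(x)=\{y\in X:F(T(y),x,y)\not\subseteq C(x)\}$. Each $P^{-1}(y)$ is open by Lemma 2.3. Given $x$, fix $t\in T(x)$. By pseudomonotonicity, $P(x)$ lies in $\{y:F(t,x,y)\not\subseteq C(x)\}$, which omits $x$ by (i). This set is convex: if $F(t,x,y)\subseteq C(x)$ for some $y\in[y_1,y_2]$, then (ii) gives $F(t,x,y_i)\subseteq C(x)$ for $i=1$ or $i=2$.

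With (v), Lemma 2.2 gives $\bar x\in S(\bar x)$ such that $F(T(z),\bar x,z)\subseteq C(\bar x)$ for all $z\in S(\bar x)$. Since $S(\bar x)$ is convex, (iv) gives the required inclusion for every $y\in S(\bar x)\setminus\{\bar x\}$. For $y=\bar x$ it follows from (i). □

*Remark 3.3* With hemicontinuity as in Definition 2.1, Theorem 3.2 contains Theorem 3.2 of Lin et al. (2007). Theorem 3.3 contains their Theorem 3.3, because their strong type-III maximal pseudomonotonicity, applied with $z=y$, implies (iv). Neither result needs semicontinuity of $F$ in $t$. Theorem 3.3 also needs no hemicontinuity, and no compactness of the values of $T$ or $F$.

## 4 Conclusions

The hypotheses of the main theorem of Lin et al. (2007) give a solution of the Minty problem (2), but not always of (GVQEP)(I). With hemicontinuity as in Definition 2.1, the conclusion is restored by the condition $F(t,x,x)\subseteq-C(x)$, or by the weaker condition (4). Once the cones are seen to be locally nested, the proof needs only elementary compactness, one application of Brouwer's theorem and one step along a segment. The same fixed point lemma gives the existence theorems for (GVQEP)(II) and (GVQEP)(III).
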